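# Safe effort caps and the value of information in stochastic Volterra harvesting with time-changed Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a cap on the long-run mean fishing effort can be, if no way of spending it is to make the stock collapse. The stock follows a linear Volterra equation with a bounded nondecreasing convolution kernel. It is driven by a time-changed Lévy noise whose time-change rate is stationary, ergodic and integrable. For a viable stock, and a fleet of sufficient capacity that observes the time-change, we find the supremum of the caps that are safe for all kernels with a given limit and summability index $\theta$. Each observed source of noise lowers this cap by its logarithmic exponent, and each hidden source by its moment exponent of order $\theta$. Advance knowledge of the time-change leaves this cap unchanged. For deterministic efforts and power-law kernels, we bound the cap in the weak-memory limit by two Laplace exponents of the time-change. They coincide for the Cox–Ingersoll–Ross rate.

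## 1 Introduction

Many fisheries are managed by limiting effort: the regulator fixes how much fishing may take place on average, and the fleet decides when it takes place. Di Nunno and Giordano [9] proposed a harvesting model in which growth has a Volterra structure and the noise is time-changed, so that fluctuations come in clusters. We consider its convolution version on an infinite horizon, with jumps allowed:

$$X(t)=X_0+\int_0^t\big(r(t-s)-Ku(s)\big)X(s)\,ds+\int_0^t\!\!\int_{\mathbb R}\sigma(z)X(s-)\,\mu(ds\,dz).\tag{1.1}$$

Here $X_0,K>0$, the effort $u$ takes values in $[0,u_{\max}]$, and $\mu$ is the time-changed Lévy noise. The kernel $r$ is nondecreasing with finite limit $r_\infty$. Its increment $dr(w)$ describes recruitment delayed by a time $w$.

In [9], as in [10], an expected reward is maximised over controls adapted either to the natural filtration $\mathbb F$ or to its enlargement $\mathbb G$ by the whole time-change. We ask a different question about these objects. *How large can a cap on*

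$$\langle u\rangle:=\limsup_{T\to\infty}\frac1T\int_0^Tu(t)\,dt$$

*be, if the stock must not collapse however the effort is timed, and how does the answer depend on what the fleet knows?*

If $r$ is constant, the effort enters $\log X$ additively. The critical cap is then $(r_\infty-\kappa_0)/K$, where $\kappa_0$ is the mean Itô correction, as in the Markovian models [7, 11]. Neither information nor clustering matters.

We show that an arbitrarily weak memory can change this. The relevant feature of the kernel is the index

$$\theta:=\inf\Big\{p>0:\ \sum_{n\ge0}\big(r(n+1)-r(n)\big)^p<\infty\Big\}\in[0,1].\tag{1.2}$$

Let the time-change rate be stationary and ergodic with finite mean, and let $\kappa_0<r_\infty<Ku_{\max}$. Suppose that the fleet observes the time-change and the noise with marks in a set $O\subseteq\mathbb R$, the mark $0$ being the Gaussian part. By Theorem 4.3, the supremum of the caps that are safe for all kernels with given $r_\infty$ and $\theta$ is

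$$\frac1K\Big(r_\infty-\int_Oc_0\,d\bar\Lambda-\int_{O^c}c_\theta\,d\bar\Lambda\Big).\tag{1.3}$$

Here $\bar\Lambda$ is the mean intensity of the noise and $c_p$ is given in (2.1). The value (1.3) is the same under $\mathbb F$ and under $\mathbb G$, and even if all future observations are revealed at time $0$. For Gaussian noise with mean time-change rate $\bar\lambda$, the deduction from $r_\infty$ is $\sigma^2\bar\lambda/2$ if the noise is observed and $(1-\theta)\sigma^2\bar\lambda/2$ if it is hidden. For a fleet that does not see the time-change, clustering matters too (Theorem 5.1).

For an individual kernel, (1.3) is a lower bound on the critical cap, attained in the limit of weak memory. Outside special cases we do not compute the cap of a fixed kernel, nor do we claim that foresight leaves it unchanged.

Linear Itô–Volterra equations without control are studied in [2], where noise stabilises an equation with exponentially fading memory, and in [3], which bounds decay rates. Rare delays in matrix population models are treated in [13], where the growth rate is continuous as they vanish. Sufficient conditions for extinction and persistence under time-changed Lévy noise are given, for an epidemic model, in [8].

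The closest results concern disordered pinning models. With constant effort and deterministic time-change, $X(t)$ is a partition function of that kind. For i.i.d. disorder and a regularly varying return law of exponent $1+\alpha$, the moment of order $1/(1+\alpha)$ determines the critical point at strong disorder (Toninelli [14]) and, when $\alpha>1$, at weak disorder (Berger, Caravenna, Poisat, Sun and Zygouras [5]). The factor $1-\theta$ thus has a known counterpart in the uncontrolled case. We borrow fractional moments from [14], the rare-stretch strategy from Bodineau and Giacomin [6], and averaging within a rare stretch from [5].

The new difficulty is that the effort is chosen by an informed opponent, who could concentrate it on the stretches that favour the stock. We select these stretches by conditional quantiles of the hidden noise, which makes their positions independent of everything the fleet knows. This argument needs neither regular variation of the kernel nor mixing of the time-change. In the other direction we construct a two-valued feedback effort.

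Section 2 describes the model and represents its solution. Section 3 proves that caps below (1.3) are safe, and Section 4 that larger ones are not safe for all kernels. Section 5 treats deterministic efforts and gives examples.

## 2 The noise, the information flows and the memory

The time-change rate $\lambda=(\lambda^B_t,\lambda^H_t)_{t\in\mathbb R}$ is a nonnegative, measurable, stationary and ergodic process with finite mean $\bar\lambda=(\bar\lambda^B,\bar\lambda^H)$. For a $\sigma$-finite measure $\nu$ on $\mathbb R_0=\mathbb R\setminus\{0\}$, put

$$\Lambda(dt\,dz)=\lambda_t^B\,dt\,\delta_0(dz)+\lambda^H_t\,dt\,\nu(dz),\qquad \bar\Lambda=\bar\lambda^B\delta_0+\bar\lambda^H\nu .$$

Let $\mathcal F^\Lambda$ be generated by $\Lambda$. As in [9], conditionally on $\mathcal F^\Lambda$, the noise $\mu$ is the sum of a centred Gaussian measure on $\mathbb R\times\{0\}$ and an independent compensated Poisson measure on $\mathbb R\times\mathbb R_0$, with variance measure $\Lambda$.

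We assume $\sigma>-1$ on $\mathbb R_0$. We set $g(0)=\sigma(0)$ and $g=\log(1+\sigma)$ on $\mathbb R_0$, and we assume $\int(\sigma^2+g^2)\,d\nu<\infty$. For $p\in[0,1]$ define

$$c_p(0)=\frac{1-p}{2}\sigma(0)^2,\qquad c_p(z)=\sigma(z)-\frac{(1+\sigma(z))^p-1}{p}\quad(z\ne0),\tag{2.1}$$

with $c_0=\sigma-g$ on $\mathbb R_0$. Then $c_p$ is continuous and nonincreasing in $p$, $c_1=0$, and $c_0$ is $\nu$-integrable. For a Borel set $O$ write

$$\kappa_p(O)=\int_Oc_0\,d\bar\Lambda+\int_{O^c}c_p\,d\bar\Lambda,\qquad\kappa_0=\int_{\mathbb R} c_0\,d\bar\Lambda .$$

For a Borel set $D$ of marks and a finite union $A$ of bounded time intervals, let

$$\mathcal C_p^D(A)=\int_A\!\int_Dc_p\,d\Lambda,\qquad Y_D(A)=\int_A\!\int_Dg\,d\mu-\mathcal C_0^D(A).$$

We omit $D$ when $D=\mathbb R$. Additive set functions are identified with càdlàg processes vanishing at $0$, so that $Y((s,t])=Y(t)-Y(s)$. The process $e^{Y}$ is the stochastic exponential of $\iint\sigma\,d\mu$, and

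$$E\big[e^{pY_D(A)}\,\big|\,\mathcal F^\Lambda\big]=e^{-p\,\mathcal C_p^D(A)},\qquad 0\le p\le1.\tag{2.2}$$

The pair $(\lambda,\mu)$ is stationary and ergodic. Indeed, if $F$ is a bounded functional of a bounded time interval, the shifts of $F-E[F|\mathcal F^\Lambda]$ are uncorrelated at large lags, so the time averages of $F$ converge to $E[F]$. By Doob's inequality, the oscillation of $Y$ on a bounded interval is integrable. The same inequality along dyadic times, together with the ergodic theorem, gives

$$Y_D(t)/t\longrightarrow-\int_Dc_0\,d\bar\Lambda\quad\text{a.s. as }t\to\pm\infty.\tag{2.3}$$

An *effort* is a measurable process with values in $[0,u_{\max}]$, where $u_{\max}<\infty$. Let $\mathcal F_t^O$ be generated by $\Lambda$ on $[0,t]\times\mathbb R$ and by $\mu$ on $[0,t]\times O$. Put $\mathcal G_t^O=\mathcal F^O_t\vee\mathcal F^\Lambda$ and $\mathcal I^O=\mathcal G^O_\infty$. For $O=\mathbb R$ these are, up to augmentation, the flows $\mathbb F$ and $\mathbb G$ of [9]. We also use the full past $\mathcal P_t$, generated by $\Lambda$ and $\mu$ on $(-\infty,t]\times\mathbb R$.

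**Definition 2.1.** A class $\mathcal A$ of efforts is *of type $O$* if it contains all $\mathbb F^O$-predictable efforts and all its members are $\mathcal B(\mathbb R_+)\otimes\mathcal I^O$-measurable.

A *kernel* is a bounded, nondecreasing, right-continuous function $r:[0,\infty)\to\mathbb R$. Throughout we assume the viability condition $r_\infty>\kappa_0$. We write $\Pi=dr$ on $(0,\infty)$, $m=r_\infty-r(0)$ and $\pi_n=\Pi((n,n+1])$. For $\varepsilon\in(0,1]$, the kernel

$$r^\varepsilon=r_\infty-\varepsilon(r_\infty-r)$$

has a weaker memory, but the same limit and the same index as $r$.

**Definition 2.2.** The stock *collapses* if $\int_0^\infty X\,dt<\infty$. It *grows* if $\limsup_TT^{-1}\log\int_0^TX\,dt>0$. A cap $v\ge0$ is *safe* for $(r,\mathcal A)$ if

$$P\big(\langle u\rangle\le v\text{ and the stock collapses}\big)=0\quad\text{for every }u\in\mathcal A.$$

The supremum of the safe caps is denoted by $V(r,\mathcal A)$.

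A *route* on $(0,t]$ is a set $A=(0,t]\setminus\bigcup_{i\le n}(s_i,s_i+w_i]$, where $n\geq0$, $s_1>0$, $s_i+w_i<s_{i+1}$ and $s_n+w_n\le t$. The removed intervals are its *gaps*, and the route is *active* on $A$. Let $\mathsf Q_t$ be the measure $\prod_ids_i\,\Pi(dw_i)$ on routes, summed over $n$. Put

$$N(A)=r(0)|A|-K\int_Au\,dt+Y(A),\qquad(\Pi*X)(t)=\int_{(0,t]}X(t-w)\,\Pi(dw).$$

**Lemma 2.3 (Representation).** *For a $\mathbb G$-predictable effort, (1.1) is equivalent to*

$$X(t)=X_0e^{N(t)}+\int_0^te^{N(t)-N(s)}(\Pi*X)(s)\,ds.\tag{2.4}$$

*For every effort, the unique locally bounded solution of (2.4) is*

$$X(t)=X_0\int e^{N(A)}\,\mathsf Q_t(dA).\tag{2.5}$$

*Proof.* By Fubini's theorem, the drift in (1.1) is $\big((r(0)-Ku)X+\Pi*X\big)dt$. Variation of constants gives (2.4). The $n$-th term of its Picard series is the contribution to (2.5) of the routes with $n$ gaps. Since $N$ is locally bounded, this term is at most $C(\omega,t)^{n+1}(mt)^n/n!$. The same bound gives uniqueness. ∎

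For anticipating efforts we take (2.4) as the definition of $X$. By (2.5), $X$ is positive and nonincreasing in $u$, and any subfamily of routes gives a lower bound on it.

We need to average over short gaps. Fix an integer $b\ge0$ and put $m_b=r(b)-r(0)$. Consider an alternating renewal process that starts active, with exponential active periods of rate $m_b$ and gaps of law $\Pi|_{(0,b]}/m_b$. If $m_b=0$, it is always active. By the renewal theorem, its probability $h(t)>0$ of being active at time $t$ converges to

$$\rho=\rho_b=\Big(1+\int_{(0,b]}w\,\Pi(dw)\Big)^{-1}>0.$$

Let $\mathbf P_\ell$ be the law of its active set in $(0,\ell]$, conditioned on activity at $\ell$. With $L(A)=r(b)|A|-K\int_Au\,dt+Y(A)$, we have for $a\ge0$

$$\int_{\{\text{all gaps}\,\le b\}}e^{N(a+A)}\,\mathsf Q_\ell(dA)=h(\ell)\,\mathbf E_\ell\, e^{L(a+A)}.\tag{2.6}$$

**Lemma 2.4 (Averaging).** *Let $A$ have law $\mathbf P_\ell$ and be independent of $(\lambda,\mu)$. As $\ell\to\infty$,*

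$$\sup_{|f|\le1}\mathbf E_\ell\Big|\int_Af\,dt-\rho\int_0^\ell f\,dt\Big|=o(\ell).$$

*Moreover, $\int_{a+A}\lambda\,dt-\rho\ell\bar\lambda$ and $Y_D(a+A)+\rho\ell\int_Dc_0\,d\bar\Lambda$ are $o(\ell)$ in $L^1$, uniformly in $a$.*

*Proof.* The process regenerates at active times. Hence, for $s<t$,

$$\mathbf P_\ell(s\in A)=\frac{h(s)h(\ell-s)}{h(\ell)},\qquad \mathbf P_\ell(s,t\in A)=\frac{h(s)h(t-s)h(\ell-t)}{h(\ell)}.$$

It follows that $\iint_{[0,\ell]^2}|\mathbf E_\ell[(1_A(s)-\rho)(1_A(t)-\rho)]|\,ds\,dt=o(\ell^2)$, which proves the first claim. The claim for $\lambda$ follows by truncation and the mean ergodic theorem. It also handles the compensator in $Y_D$, whose martingale part has variance $O(\ell)$. ∎

## 3 A sufficient condition for sustainability with time-change

The first result holds for every kernel and allows the fleet to foresee all its observations.

**Theorem 3.1 (Growth below the cap).** *Let $r$ have index $\theta$ and let $u$ be a $\mathcal B(\mathbb R_+)\otimes\mathcal I^O$-measurable effort. Almost surely on the event $\{K\langle u\rangle<r_\infty-\kappa_\theta(O)\}$, the stock grows.*

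*Proof.* Fix a rational $v\ge 0$ with $Kv<r_\infty-\kappa_\theta(O)$. Since (2.5) is pathwise, we may replace $u$ by $u1_{\{\langle u\rangle\le v\}}$ and assume $\langle u\rangle\le v$ everywhere. We have $X(t)\ge X(j)e^{N(t)-N(j)}$ for $t\ge j$, and by (2.3) the oscillation of $N$ on $[j,j+1]$ is $o(j)$. It therefore suffices to prove that, almost surely,

$$\limsup_{n\to\infty}\frac1n\log\sum_{j\le n}X(j)>0.\tag{3.1}$$

If $\theta=0$, choose $b$ with $Kv<r(b)-\kappa_0$. By (2.6), Jensen's inequality and Lemma 2.4,

$$\log X(\ell)\ge\rho\Big((r(b)-\kappa_0)\ell-K\int_0^\ell u\,dt\Big)-\mathcal E_\ell,\qquad E|\mathcal E_\ell|=o(\ell).$$

Along a subsequence $\mathcal E_\ell/\ell\to0$ a.s., and (3.1) follows.

Now let $\theta>0$. Choose $p\in(0,\theta)$ and $b\ge1$ with $Kv<r(b)-\kappa_p(O)$.

*Step 1. Favourable windows.* The function $\psi(s)=-s\int_{O^c}c_s\,d\bar\Lambda$ is a logarithmic moment generating function on $[0,1]$. It is convex, smooth on $(0,1)$, and vanishes at $0$. Put

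$$I=\rho\big(p\psi'(p)-\psi(p)\big)\ge0,\qquad y=\rho\psi'(p)-2\delta,\qquad q=e^{-(I+4\delta)\ell},$$

where $\delta>0$ is so small that

$$\gamma:=\rho\Big(r(b)-Kv-\int_Oc_0\,d\bar\Lambda\Big)+y-\frac{I+5\delta}p=\rho\big(r(b)-Kv-\kappa_p(O)\big)-2\delta-\frac{5\delta}p>0 .$$

Let $A$ be as in Lemma 2.4 and $\zeta=Y_{O^c}(a+A)$. We claim that, with probability tending to one as $\ell\to\infty$, uniformly in $a$,

$$P(\zeta\ge y\ell\mid\mathcal I^O,A)>q.\tag{3.2}$$

The observed and hidden noises are independent given $\mathcal F^\Lambda$. So by (2.2), the conditional logarithmic moment generating function $\Psi$ of $\zeta$ is linear in $\int_{a+A}\lambda\,dt$. By Lemma 2.4, with probability tending to one, $\Psi(p)$ and $\Psi'(p)$ are within $\delta\ell$ of $\rho\ell\psi(p)$ and $\rho\ell\psi'(p)$, and $\Psi''(p)\le C\ell$.

Tilt the conditional law by $e^{p\zeta-\Psi(p)}$. For large $\ell$, Chebyshev's inequality gives $|\zeta-\rho\ell\psi'(p)|\le2\delta\ell$ with tilted probability at least $1/2$. Undoing the tilt, the left side of (3.2) is at least $\frac12e^{-(I+3\delta)\ell}>q$.

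*Step 2. Long gaps.* For infinitely many $J$ there are at least $J$ indices $n$ with $\pi_n\ge J^{-1/p}$. Otherwise the $J$-th largest $\pi_n$ would be below $J^{-1/p}$ for all large $J$, which would force $\theta\le p$.

Take such a $J$ and set $\ell=\lfloor\log J/(I+5\delta)\rfloor$. Among these indices choose a finite set $S\subset[b,\infty)$ with spacings at least $\ell+3$ and $|S|\ge(J-b)/(\ell+3)$. Then

$$\log\pi_n\ge-\frac{(I+5\delta)(\ell+1)}p\quad(n\in S),\qquad q|S|\to\infty\ \text{ as }J\to\infty.\tag{3.3}$$

All limits $\ell\to\infty$ below are along this sequence.

*Step 3. A selection independent of the fleet's information.* On an auxiliary space take independent sets $A_i\sim\mathbf P_\ell$, fair coins $e_i\in\{0,1\}$, and countably many uniform variables. Write $\mathbf E$ for the average over these variables only, and $E$ for the joint expectation. Let $\mathcal K$ be generated by $\mathcal I^O$ and all the $A_i$ and $e_i$.

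For an integer $a$, let $F_{i,a}$ be the conditional distribution function of $\zeta_{i,a}=Y_{O^c}(a+A_i)$ given $\mathcal K$. Using a fresh uniform variable, choose $\xi_{i,a}$ uniformly between $F_{i,a}(\zeta_{i,a}-)$ and $F_{i,a}(\zeta_{i,a})$. This is the distributional transform [12]: given $\mathcal K$, the variable $\xi_{i,a}$ is uniform on $[0,1]$, and $\zeta_{i,a}=F_{i,a}^{-1}(\xi_{i,a})$ a.s.

Set $t_0=0$. In round $i$, inspect the windows $(a,a+\ell]$ with $a=t_{i-1}+n+2+e_i$, for $n\in S$ in increasing order. Let $n_i$ be the first $n<\max S$ for which $\xi_{i,a}\ge1-q$. If there is none, let $n_i=\max S$. Put

$$a_i=t_{i-1}+n_i+2+e_i,\qquad t_i=a_i+\ell .$$

Each inspected window lies to the right of all earlier ones. Given $\mathcal K$, the successively inspected quantiles are therefore independent and uniform. This has two consequences.

* The $n_i$ are i.i.d. and independent of $\mathcal K$. In particular, $(t_i)$ is a renewal process independent of $\mathcal I^O$, and for each $i$ the objects $a_i$, $A_i$, $\mathcal I^O$ are independent.
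* Given $\mathcal K$ and $(n_j)_j$, the selected quantile $\xi_{i,a_i}$ is uniform on $[1-q,1]$ if $n_i<\max S$, and on $[0,1]$ otherwise.

*Step 4. The contribution of the selected routes.* Fix the coins and an arbitrary sequence $(n_1,\dots,n_k)\in S^k$, with $a_i,t_i$ as above. Consider the routes that do the following in each round:

1. they open a gap in $(t_{i-1},t_{i-1}+1)$, of length in $(n_i,n_i+1]$;
2. they are otherwise active on $(t_{i-1},a_i]$;
3. they have only gaps of length at most $b$ in $(a_i,t_i]$, and are active at $t_i$.

The gaps longer than $b$ identify the sequence, so different sequences give disjoint families of routes. The long gap ends in $(a_i-3,a_i)$. By (2.6), round $i$ contributes a factor of at least $\pi_{n_i}e^{-\Omega_i}h(\ell)\mathbf E_\ell e^{L(a_i+A)}$, where

$$\Omega_i=4(|r(0)|+Ku_{\max})+\operatorname*{osc}_{[t_{i-1},t_{i-1}+1]}Y+\operatorname*{osc}_{[a_i-3,a_i]}Y .$$

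Write the product over the rounds as one average over $A_1,\dots,A_k$. Sum over $S^k$ inside this average, and keep only the sequence selected in Step 3. With $C_\ell=\max S+\ell+3$, averaging over the remaining auxiliary variables and Jensen's inequality give

$$\sum_{j\le C_\ell k}X(j)\ge X_0\exp\Big(\mathbf E\sum_{i\le k}G_i\Big),\qquad G_i=\log\big(\pi_{n_i}h(\ell)\big)+L(a_i+A_i)-\Omega_i .\tag{3.4}$$

Given $\mathcal K$, the position of each interval in $\Omega_i$ is decided by quantiles of windows that do not overlap it, and its law depends only on the coins. By conditional independence and stationarity, $E\Omega_i\le C$ uniformly in $i$ and $\ell$.

Let $B_i$ be the event that $n_i=\max S$ or that (3.2) fails at $(a_i,A_i)$. By Steps 1–3, $P(B_i)\to0$ uniformly in $i$. Outside $B_i$ we have $\zeta_{i,a_i}\ge y\ell$. In all cases the selected quantile stochastically dominates a uniform one, and $E[|\zeta_{i,a}|\mid\mathcal K]\le C(1+\int_a^{a+\ell}|\lambda|\,dt)$. Hence

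$$E(y\ell-\zeta_{i,a_i})^+\le C\,E\Big[1_{B_i}\Big(\ell+\int_{a_i}^{t_i}|\lambda|\,dt\Big)\Big]=o(\ell),$$

because $a_i$ is independent of $\lambda$ and time averages of $|\lambda|$ are uniformly integrable.

The other terms of $L(a_i+A_i)$ are covered by Lemma 2.4, since $a_i$, $A_i$ and $\mathcal I^O$ are independent. Together with (3.3), this yields

$$G_i\ge\gamma\ell-\rho K\Big(\int_{a_i}^{t_i}u\,dt-v\ell\Big)-\mathcal E_i,\qquad \mathcal E_i\ge0,\quad\sup_iE\mathcal E_i=o(\ell).\tag{3.5}$$

*Step 5. The effort cannot target the selected windows.* Fix $\ell$. The set $\mathcal T=\{t_i\}$ is a renewal set with bounded steps, of mean $d$ say, and the coins make it aperiodic. Thus $P(j\in\mathcal T)\to1/d$, and $P(i,j\in\mathcal T)=P(i\in\mathcal T)P(j-i\in\mathcal T)$ for $i\le j$.

The sequence $f(j)=\int_{(j-\ell)^+}^ju\,dt$ is bounded and independent of $\mathcal T$. Expanding the square gives

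$$\frac1n\sum_{j\le n}f(j)\Big(1_{\{j\in\mathcal T\}}-\frac1d\Big)\longrightarrow0\quad\text{in }L^2 .$$

Also $\sum_{j\le n}f(j)\le\ell\int_0^nu\,dt$ and $E|t_k-kd|=o(k)$. Taking $n=\lfloor kd\rfloor$ and using $\langle u\rangle\le v$, we obtain

$$E\Big(\frac1k\sum_{i\le k}f(t_i)-v\ell\Big)^+\longrightarrow0\qquad(k\to\infty).$$

By (3.5) and Markov's inequality,

$$\liminf_{k\to\infty}P\Big(\mathbf E\sum_{i\le k}G_i\ge\frac{\gamma\ell k}2\Big)\ge1-o(1)\qquad(\ell\to\infty).$$

These events therefore occur for infinitely many $k$ with probability at least $1-o(1)$, and then (3.4) gives (3.1). The event (3.1) does not depend on $\ell$, so it has probability one. ∎

## 4 Necessary conditions for sustainability with time-change

We now construct efforts that cause collapse. The first step is a small-gain estimate, which transfers moment stability from the equation without memory to equations with weak memory. Put $\bar N(t)=r_\infty t-K\int_0^tu\,ds+Y(t)$.

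**Lemma 4.1.** *Let $p\in(0,1]$ and let $u$ be $\mathbb F$-predictable. Suppose that there is a summable deterministic sequence $(\alpha_n)$ such that, for all integers $0\le j\le n$,*

$$E\big[e^{p(\bar N(n)-\bar N(j))}\,\big|\,\mathcal P_j\big]\le\alpha_{n-j}.\tag{4.1}$$

*Then there is $\varpi_0>0$ such that the stock collapses a.s. for every kernel with limit $r_\infty$ and $\varpi:=\sum_n\pi_n^p\le\varpi_0$.*

*Proof.* We may assume $\varpi\le1$, so that $m^p\le\varpi\le1$. The constants below depend on the kernel only through $r_\infty$. Define

$$x_j=\int_j^{j+1}X\,dt,\qquad\beta_j=\sum_{i<j}(\pi_{j-i-1}+\pi_{j-i})x_i,\qquad R_j=X(j+1)-X(j)e^{N(j+1)-N(j)}\ge0 .$$

These variables are integrable by (2.5) and (2.2), and $\beta_j$ is $\mathcal P_j$-measurable. Splitting the convolution at time $j$ gives

$$\int_j^t(\Pi*X)\,ds\le\beta_j+m\int_j^tX\,ds,\qquad t\in[j,j+1].$$

Restart (2.4) at $j$, and use $u\ge0$ and $E[e^{Y(t)-Y(s)}|\mathcal P_s]=1$. We get

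$$E[X(t)|\mathcal P_j]\le e^{r_\infty}\Big(X(j)+\beta_j+m\int_j^tE[X(s)|\mathcal P_j]\,ds\Big).$$

Gronwall's lemma, followed by the same bound for the integral term of (2.4) alone, gives

$$E[x_j|\mathcal P_j]\le C(X(j)+\beta_j),\qquad E[R_j|\mathcal P_j]\le C(mX(j)+\beta_j).\tag{4.2}$$

Furthermore,

$$X(n)=X_0e^{N(n)}+\sum_{j<n}R_je^{N(n)-N(j+1)},\tag{4.3}$$

where $R_j$ is $\mathcal P_{j+1}$-measurable and the increments of $N$ are at most those of $\bar N$.

For a nonnegative sequence $Z$ write $\|Z\|=\sum_{j\le M}E[Z_j^p]$. Subadditivity of $z\mapsto z^p$, the conditional Jensen inequality and (4.1)–(4.3) give

$$\|X\|\le C(X_0^p+\|R\|),\qquad\|R\|\le C(\varpi\|X\|+\|\beta\|),$$

$$\|x\|\le C(\|X\|+\|\beta\|),\qquad\|\beta\|\le2\varpi\|x\| .$$

For small $\varpi$, the last two inequalities give $\|x\|\le C\|X\|$. The first two then give $\|X\|\le CX_0^p+C\varpi\|X\|$. So $\|x\|$ is bounded uniformly in $M$ when $\varpi$ is small enough, and $E\big[(\int_0^\infty X\,dt)^p\big]<\infty$. ∎

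For $p\in(0,1]$ define

$$\Phi(p)=-\limsup_n\frac{\log E[e^{pY(n)}]}{pn},\qquad\Phi_*(p)=-\limsup_n\frac{\log\big\|E[e^{pY(n)}|\mathcal P_0]\big\|_\infty}{pn}.$$

By (2.2) these are Laplace exponents of the time-change, and $0\le\Phi_*(p)\le\Phi(p)\le\kappa_p(\emptyset)$. Both are nonincreasing, by Jensen's inequality. Both are continuous on $(0,1)$, because $p\Phi(p)$ and $p\Phi_*(p)$ are concave.

**Theorem 4.2 (Collapse above the cap).** *Let $p\in(0,1]$, $Ku_{\max}>r_\infty-\Phi_*(p)$ and $Kv>r_\infty-\kappa_p(O)$. There are $\varpi_0>0$ and an $\mathbb F^O$-predictable effort, taking at most two values and with $\langle u\rangle\le v$ a.s., under which the stock collapses a.s. for every kernel with limit $r_\infty$ and $\sum_n\pi_n^p\le\varpi_0$.*

*Proof.* Since $\Phi_*(p)\le\kappa_p(O)$, we can choose $0<v_1<\min(v,u_{\max})$ and $\delta>0$ with $Kv_1>r_\infty-\kappa_p(O)+\delta$. Define the $\mathbb F^O$-adapted processes

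$$\tilde Y=Y_O-\mathcal C_p^{O^c},\qquad U(t)=\tilde Y(t)+(r_\infty-Kv_1+\delta)t,\qquad\Delta_j=\max_{0\le i\le j}\big(U(j)-U(i)\big).$$

For a level $M>0$, define the effort on $(j,j+1]$ by

$$u=v_1\ \text{ if }\Delta_j\le M,\qquad u=u_{\max}\ \text{ if }\Delta_j>M .$$

We first bound its mean. By (2.3), $U(t)/t$ has a negative limit as $t\to-\infty$. Hence $\Delta^*(t)=\sup_{-\infty<s\le t}(U(t)-U(s))$ is a locally bounded stationary process, and $\Delta_j\le\sup_{[t-1,t]}\Delta^*$ for $t\in(j,j+1]$. The ergodic theorem gives

$$\langle u\rangle\le v_1+u_{\max}P\big(\sup\nolimits_{[0,1]}\Delta^*>M\big)\le v\quad\text{a.s.},$$

provided $M$ is large.

It remains to check (4.1). Let $\tilde N$ be $\bar N$ with $Y$ replaced by $\tilde Y$. Integrating out the hidden noise with (2.2),

$$E\big[e^{p(\bar N(n)-\bar N(j))}\,\big|\,\mathcal P_j\vee\mathcal I^O\big]=e^{p(\tilde N(n)-\tilde N(j))}.$$

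Let $i$ be the largest integer in $[j,n]$ with $\Delta_i\le M$, or $i=j$ if there is none. Since $u\ge v_1$, we have $\tilde N(i)-\tilde N(j)\le M-\delta(i-j)$. On $(i+1,n]$ the effort equals $u_{\max}$. Summing over the possible values of $i$,

$$e^{p(\tilde N(n)-\tilde N(j))}\le e^{p(M+Ku_{\max})}\sum_{i=j}^ne^{-p\delta(i-j)}\,e^{p(r_\infty-Ku_{\max})(n-i)}\,e^{p(\tilde Y(n)-\tilde Y(i))}.$$

By (2.2) again, $E[e^{p(\tilde Y(n)-\tilde Y(i))}|\mathcal P_i]=E[e^{p(Y(n)-Y(i))}|\mathcal P_i]$. By stationarity and the assumption on $u_{\max}$, the $i$-th summand has conditional expectation at most $Ce^{-p\delta(i-j)-c(n-i)}$ given $\mathcal P_j$, for some $c>0$. Thus (4.1) holds, and Lemma 4.1 applies. ∎

The two theorems together answer the question of the introduction.

**Theorem 4.3 (The largest safe cap).** *Let $\mathcal A$ be any class of type $O$ and let $r$ be a kernel of index $\theta$. Then*

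$$KV(r,\mathcal A)\ge r_\infty-\kappa_\theta(O).$$

*Suppose also that*

$$Ku_{\max}>r_\infty-\Phi_*(p)\quad\text{for some }p\in(0,1]\text{ with }\sum\nolimits_n\pi_n^p<\infty,\tag{4.4}$$

*which holds with $p=1$ whenever $Ku_{\max}>r_\infty$. Then*

$$\lim_{\varepsilon\downarrow0}KV(r^\varepsilon,\mathcal A)=r_\infty-\kappa_\theta(O).$$

*In particular, if $Ku_{\max}>r_\infty$, then (1.3) is the supremum of the caps that are safe for all kernels with limit $r_\infty$ and index $\theta$.*

*Proof.* The lower bound is Theorem 3.1, and it applies to every $r^\varepsilon$.

Let $Kv>r_\infty-\kappa_\theta(O)$ and take $p$ from (4.4). Necessarily $p\ge\theta$. If $p>\theta$, move $p$ towards $\theta$ until $Kv>r_\infty-\kappa_p(O)$. This preserves (4.4), since $\Phi_*$ is nonincreasing. The increments of $r^\varepsilon$ are $\varepsilon\pi_n$. By Theorem 4.2, for small $\varepsilon$ neither $v$ nor any larger cap is safe. ∎

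**Remark 4.4 (The value of information).** Revealing a further set $D\subseteq O^c$ of marks lowers (1.3) by exactly $K^{-1}\int_D(c_0-c_\theta)\,d\bar\Lambda$. The value of observation is thus additive over the sources of noise. If $\theta>0$ and some nondegenerate noise is hidden, the limit of $V(r^\varepsilon,\mathcal A)$ strictly exceeds the cap of the memoryless equation, although $r^\varepsilon\to r_\infty$ uniformly.

**Remark 4.5 (The index is not a tail exponent).** If $r'(t)\asymp t^{-1-\alpha}$ with $\alpha>0$, then $\theta=1/(1+\alpha)$. If $r$ increases only on the intervals $[2^j,2^j+1]$, by $2^{-\alpha j}$ on the $j$-th, then $\theta=0$. In both cases $r_\infty-r(t)\asymp t^{-\alpha}$.

**Remark 4.6 (Competition).** Let $\hat X\ge0$ solve (1.1) with an additional logistic term $-c\int_0^t\hat X^2ds$, where $c>0$. Formula (2.5), with $Ku+c\hat X$ in place of $Ku$, gives

$$e^{-c\int_0^t\hat X\,ds}X(t)\le\hat X(t)\le X(t).$$

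So $\hat X$ collapses exactly when $X$ does, and the safe caps are unchanged.

## 5 Open-loop harvesting and the clustering of the noise

In (1.3) the time-change appears only through its mean. This is no longer so for the class $\mathcal A^{\rm det}$ of deterministic efforts. In this section $r$ is $C^1$ for large $t$, with

$$r'(t)=t^{-1/\theta+o(1)}\quad(t\to\infty),\qquad0<\theta<1.\tag{5.1}$$

Its index is then $\theta$.

**Theorem 5.1 (Deterministic efforts).** *Assume (5.1).*

1. *If $u\in\mathcal A^{\rm det}$ and $K\langle u\rangle<r(b)-\Phi(\theta)/\rho_b$ for some integer $b\ge0$, the stock grows a.s.*
2. *If $Ku_{\max}>r_\infty-\Phi_*(\theta)$, then*
$$r_\infty-\Phi(\theta)\le\liminf_{\varepsilon\downarrow0}KV(r^\varepsilon,\mathcal A^{\rm det})\le\limsup_{\varepsilon\downarrow0}KV(r^\varepsilon,\mathcal A^{\rm det})\le r_\infty-\Phi_*(\theta).$$
3. *If $\Phi(\theta)=0$ and $Ku_{\max}>r_\infty$, then $KV(r,\mathcal A^{\rm det})=r_\infty$, whatever the strength of the memory.*

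*Proof.* (1) Write $\rho=\rho_b$. Choose $p\in(0,\theta)$, $v>\langle u\rangle$ and $\delta>0$ with

$$p\rho(r(b)-Kv)-p\Phi(p)>3\delta.$$

Fix an integer $w_0>b$ such that $r$ is $C^1$ and $r'(t)\ge t^{-1/p}$ on $[w_0,\infty)$. For integers $\ell\ge3$ put

$$Z_\ell(a)=\exp\Big(-p\rho K\int_a^{a+\ell}u\,dt-p\,\mathcal C_p((a,a+\ell])\Big).$$

We first show that

$$\Gamma:=\limsup_\ell\frac1\ell\log\Big(\limsup_T\frac1T\int_0^TZ_\ell(a)\,da\Big)\ge-p\rho Kv-p\Phi(p)\quad\text{a.s.}\tag{5.2}$$

Shifting $\lambda$ by $t$ amounts to shifting the effort, which changes its integral over a window by at most $2u_{\max}|t|$. So $\Gamma$ is shift invariant, hence a.s. constant.

The deterministic set $H_\ell=\{a\ge0:\int_a^{a+\ell}u\,dt\le v\ell\}$ has lower density at least $\delta_1=1-\langle u\rangle/v>0$. Put $\phi_\ell=E[e^{pY(\ell)}]$ and

$$\bar Z_\ell=\limsup_T\frac1T\int_{H_\ell\cap[0,T]}e^{-p\,\mathcal C_p((a,a+\ell])}\,da .$$

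The reverse Fatou lemma gives $E\bar Z_\ell\ge\delta_1\phi_\ell$, and the ergodic theorem gives $\bar Z_\ell\le\phi_\ell$. Hence $P(\bar Z_\ell\ge\delta_1\phi_\ell/2)\ge\delta_1/2$. Along a sequence of $\ell$ realising $\Phi(p)$, these events occur infinitely often with positive probability. Since $\Gamma$ is constant, (5.2) follows.

Next let $W_a$ be the weight of the route segments that enter the window $(a,a+\ell]$ in its first unit, leave in its last unit, and have only short gaps in between:

$$W_a=\int_a^{a+1}e^{N(a+1)-N(s)}ds\cdot h(\ell-2)\,\mathbf E_{\ell-2}\,e^{L(a+1+A)}\cdot\int_{a+\ell-1}^{a+\ell}e^{N(t)-N(a+\ell-1)}dt .$$

Up to a factor bounded below, $W_a$ is an average of $e^{L(A')}$ over random subsets $A'$ of the window. Apply Jensen's inequality for $z^p$, then (2.2), then Jensen's inequality for the exponential. With Lemma 2.4 and $c_p\ge0$, we get, uniformly in $a$,

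$$E[W_a^p|\mathcal F^\Lambda]\ge e^{p\rho r(b)\ell-o(\ell)}Z_\ell(a).$$

Note that $Z_{\ell+1}(a)\le Z_\ell(\lceil a\rceil)$. By (5.2), a.s. for infinitely many $\ell$ there is an integer progression $a_j=a_0+jd$, with $d=\ell+w_0$ and $d\le a_0<2d$, such that

$$\limsup_n\frac1n\sum_{j<n}E[W_{a_j}^p|\mathcal F^\Lambda]\ge e^{2\delta\ell}.$$

Since $E[W_a|\mathcal F^\Lambda]\le e^{C\ell}$ and $p<1$, there is $C_1$ such that $E[W_a^p1_{\{W_a^p>e^{C_1\ell}\}}|\mathcal F^\Lambda]\le1$. The $W_{a_j}$ are independent given $\mathcal F^\Lambda$. The strong law for bounded independent variables holds simultaneously for all $\ell$ and $a_0$, and it gives

$$\limsup_n\frac1n\sum_{j<n}W_{a_j}^p1_{\{1\le W_{a_j}^p\le e^{C_1\ell}\}}\ge e^{2\delta\ell}-2 .$$

Fix such an $\ell$, large. Splitting $[1,e^{C_1\ell}]$ into intervals $[e^i,e^{i+1})$, we find an $i$ with the following property. For infinitely many $n$, the number $k$ of indices $j<n$ with $W_{a_j}^p\ge e^i$ is at least $ne^{\delta\ell-i}$.

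Keep in (2.5) only the routes that open their first gap in $(0,1)$ and then visit exactly these $k$ windows. Their $k$ connecting gaps have lengths at least $w_0$, and are bounded above by numbers with sum at most $2nd$. The bound on $r'$ and the inequality of arithmetic and geometric means give

$$\int_0^{(n+2)d}X\,dt\ge c(\omega)\Big(\frac{2nd}k\Big)^{-k/p}e^{ik/p}\ge c(\omega)\Big(\frac{e^{\delta\ell}}{2d}\Big)^{k/p},\tag{5.3}$$

with $c(\omega)=X_0\int_0^1e^{N(s)}ds$. Since $e^{\delta\ell}>2d$ and $k/n$ is bounded below, the stock grows.

(2) The lower bound is part (1) with $b=0$, since $\rho_0=1$ and $r^\varepsilon(0)\to r_\infty$. For the upper bound, let $v\le u_{\max}$ satisfy $Kv>r_\infty-\Phi_*(\theta)$. For $p>\theta$ close to $\theta$, the constant effort $v$ satisfies (4.1). Lemma 4.1 then applies for small $\varepsilon$.

(3) Letting $b\to\infty$ in part (1) gives the lower bound. For a constant effort with $Kv>r_\infty$, (2.5) gives $E\int_0^\infty X\,dt=X_0/(Kv-r_\infty)<\infty$. ∎

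Part (3) applies whenever $P(\lambda=0\text{ on }[0,T])=e^{-o(T)}$. With such calm periods, the noise does not lower the open-loop cap at all. This parallels Berger's infinite disorder regime [4]. The first-moment bound in part (3), combined with Theorem 3.1, also gives $KV(r,\mathcal A)=r_\infty$ for every kernel of index $1$, when $\mathcal A$ is of type $\emptyset$ and $Ku_{\max}>r_\infty$. This is a controlled counterpart of [1].

Part (1) also explains the capacity condition (4.4). If $Ku_{\max}<r_\infty-\Phi(\theta)$, then for small $\varepsilon$ even $u\equiv u_{\max}$ lets the stock grow. By monotonicity, no information can then cause collapse. So under (5.1), the capacity threshold in (4.4) is sharp whenever $\Phi(\theta)=\Phi_*(\theta)$.

**Example 5.2 (Cox–Ingersoll–Ross time-change).** Let the noise be Gaussian, as in the harvesting example of [9], with $\sigma=\sigma(0)\ne0$. Let $\lambda=\lambda^B$ be the stationary solution of

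$$d\lambda_t=\tau^{-1}(\bar\lambda-\lambda_t)\,dt+\eta\sqrt{\lambda_t}\,dW'_t,\qquad\bar\lambda,\tau,\eta>0,$$

where $W'$ is a Brownian motion. For $s\ge0$, the affine formula reads

$$E\big[e^{-s\int_0^T\lambda\,dt}\,\big|\,\mathcal P_0\big]=\exp\Big(-\frac{\bar\lambda}{\tau}\int_0^T\chi\,dt-\chi(T)\lambda_0\Big),$$

where $\chi'=s-\chi/\tau-\eta^2\chi^2/2$ and $\chi(0)=0$. The function $\chi$ increases to $2s\tau/(1+\sqrt{1+2s\eta^2\tau^2})$. Taking $s=p(1-p)\sigma^2/2$ shows that $\Phi=\Phi_*$ and gives their value. Under (5.1) and $\sigma^2\bar\lambda/2<r_\infty<Ku_{\max}$, we obtain three distinct limits.

| The fleet observes | $\lim_{\varepsilon\downarrow0}KV(r^\varepsilon,\cdot)$ |
|---|---|
| the time-change and the noise | $r_\infty-\dfrac{\sigma^2\bar\lambda}2$ |
| the time-change only | $r_\infty-\dfrac{(1-\theta)\sigma^2\bar\lambda}2$ |
| nothing | $r_\infty-\dfrac{(1-\theta)\sigma^2\bar\lambda}{1+\sqrt{1+\theta(1-\theta)\sigma^2\eta^2\tau^2}}$ |

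The first two lines hold with or without foresight. Without memory, all three values equal the first.

**Remark 5.3.** Part (2) of Theorem 5.1 becomes false if $\Phi_*$ is replaced by $\Phi$ throughout. Take Gaussian noise with $\sigma(0)\ne0$. Let $\lambda^B$ be a stationary concatenation of i.i.d. blocks, of type $n$ with probability proportional to $e^{-n^{3/2}}$. A block of type $n$ repeats $n$ times an interval of length $n$ with $\lambda^B=0$, followed by an interval of length $n$ with $\lambda^B=1$.

We have $\int_0^T\lambda^Bdt\ge T/4$ unless $[0,T]$ meets a block of type larger than $T/4$, which has superexponentially small probability. Hence $\Phi(\theta)>0$.

Now let $r_\infty-\Phi(\theta)<Ku_{\max}<r^\varepsilon(0)$, and keep the routes that visit only the calm intervals of the blocks of type $n$. Each such block contributes at least $\exp(cn^2-Cn\log n)$, with $c>0$. The mean spacing of these blocks is at most $Ce^{n^{3/2}}$. So, as in (5.3), connecting them costs at most a factor $\exp(Cn^{3/2})$ per block. Taking $n$ large shows that the stock grows under every effort, and every cap is safe.

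## References

[1] K. S. Alexander and N. Zygouras. Equality of critical points for polymer depinning transitions with loop exponent one. *Ann. Appl. Probab.* 20 (2010).

[2] J. A. D. Appleby and A. Flynn. Stabilization of Volterra equations by noise. *J. Appl. Math. Stoch. Anal.* 2006, Article ID 89729.

[3] J. A. D. Appleby and D. W. Reynolds. Decay rates of solutions of linear stochastic Volterra equations. *Electron. J. Probab.* 13 (2008), 922–943.

[4] Q. Berger. Pinning model in random correlated environment: appearance of an infinite disorder regime. *J. Stat. Phys.* 155 (2014). arXiv:1303.2990.

[5] Q. Berger, F. Caravenna, J. Poisat, R. Sun and N. Zygouras. The critical curves of the random pinning and copolymer models at weak coupling. *Comm. Math. Phys.* 326 (2014). arXiv:1301.5308.

[6] T. Bodineau and G. Giacomin. On the localization transition of random copolymers near selective interfaces. *J. Stat. Phys.* 117 (2004), 801–818.

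[7] W. Deng and F. Zhang. Optimal harvesting of a stochastic logistic model driven by one-sided tempered stable process. arXiv:2605.15624.

[8] G. Di Nunno, J. Djordjevic and N. Suvak. Epidemic random model under vaccination regime and non-permanent immunity driven by time-changed Lévy noise. arXiv:2611.28254.

[9] G. Di Nunno and M. Giordano. Stochastic Volterra equations with time-changed Lévy noise and maximum principles. arXiv:2011.07341.

[10] G. Di Nunno and S. Sjursen. BSDEs driven by time-changed Lévy noises and optimal control. *Stochastic Process. Appl.* 124 (2014).

[11] A. Hening, D. H. Nguyen, S. C. Ungureanu and T. K. Wong. Asymptotic harvesting of populations in random environments. arXiv:1710.01221.

[12] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139 (2009).

[13] D. Steinsaltz and S. Tuljapurkar. Stochastic growth rates for life histories with rare migration or diapause. arXiv:1505.00116.

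[14] F. L. Toninelli. Disordered pinning models and copolymers: beyond annealed bounds. *Ann. Appl. Probab.* 18 (2008), 1569–1587.
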